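# A Short Proof of Consistency and Asymptotic Normality for Variance Components in the Gaussian Functional Mixed Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heritability of a trait observed over time is estimated through two covariance functions, one genetic and one environmental. The main theorem of Reimherr and Nicolae gives conditions under which quadratic estimates of these functions, with deterministic weights in a Gaussian two-component model, are unbiased, consistent, and asymptotically normal. We give a short proof under the same hypotheses. The estimation errors are weighted sums of a single iid sequence, and one variance identity gives both consistency and the passage from finite to infinite dimensions. The only central limit theorem used is Lindeberg's on the real line. The printed conclusion needs two corrections, which we make and show to be necessary. Two terms are missing from each limiting covariance, and the joint limit depends on a correlation between the weights which the hypotheses do not force to converge.

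## 1 Introduction

The heritability of a trait is the share of its variance which is due to genetic differences. When each subject contributes a curve, the genetic and environmental variances become covariance functions, $C_\alpha$ and $C_\varepsilon$. Reimherr and Nicolae [12] estimate these by quadratic forms in the curves. Their Theorem 1 treats the bias, consistency, and limiting distribution of the estimates, and is the basis of their standard errors.

The proof in [12] is the only one of which we are aware. It obtains consistency by expanding tensor norms. For normality, it derives a Lyapunov theorem in Hilbert space from a tightness criterion of Chen and White [3]. Applying that theorem requires convergence of fourth order covariance operators in nuclear norm, and the Lyapunov condition is checked with a further lemma on Gaussian moments, used at order eight. One could instead quote another limit theorem for independent Hilbert space valued summands [8, 10], but this only moves the infinite dimensional step into the citation. The general work closest to our argument is that of Račkauskas [11] on operator weighted sums of iid elements. For scalar traits, normal approximations for variance component estimates are given in [4].

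Our proof needs no Hilbert space limit theorem, no tightness criterion, no nuclear norm convergence, and no moment above the fourth. After a rotation the curves are $Y_n=d_n^{1/2}\alpha_n+\varepsilon_n$, so that

$$Y_n\otimes Y_n=d_n\,\alpha_n\otimes\alpha_n+d_n^{1/2}(\alpha_n\otimes\varepsilon_n+\varepsilon_n\otimes\alpha_n)+\varepsilon_n\otimes\varepsilon_n .$$

The three random terms are uncorrelated, and their joint law depends on neither $n$ nor the sample size. Every estimate which must be uniform over the triangular array therefore reduces to dominated convergence for one fixed random element.

The ingredients are not new. The expansion above appears in the consistency calculation of [12], though it is not used there for normality. Our check of the Lindeberg condition is the classical one for weighted iid sums, associated with Hájek and Šidák [6]. Approximation by finite dimensional projections is also standard; see [2, Theorem 3.2] for the principle and [5] for a recent use. What we add is the observation that the centered expansion carries the whole theorem, together with the corrections which it brings to light.

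Section 2 sets up the model. Section 3 states the theorem and explains, with an example, where it differs from the printed version. Section 4 concludes. Appendix A treats the optimal weights, a side result which is not needed elsewhere, and Appendix B contains the entire proof of the theorem.

## 2 Functional Mixed Effects Model

Let $\mathcal T$ be a closed interval and let $\mathbb S=L^2(\mathcal T\times\mathcal T)$. For $x,y\in L^2(\mathcal T)$, define $x\otimes y\in\mathbb S$ by $(x\otimes y)(t,s)=x(t)y(s)$, so that $\|x\otimes y\|=\|x\|\|y\|$.

The model of [12, Section 4] is $\mathbf Y(t)=\mathbf G\boldsymbol\alpha(t)+\boldsymbol\varepsilon(t)$. Here $\mathbf G$ is a known $N\times K$ matrix, and $\boldsymbol\alpha$, $\boldsymbol\varepsilon$ are independent vectors of iid centered Gaussian curves with covariance functions $C_\alpha$, $C_\varepsilon$. Write $\mathbf G\mathbf G^T=\mathbf U\mathbf d\mathbf U^T$ with $\mathbf U$ orthogonal and $\mathbf d=\mathrm{diag}(d_1,\dots,d_N)$. Then $\mathbf U^T\mathbf Y$ is centered Gaussian with covariance $\mathbf d\,C_\alpha(t,s)+\mathbf I\,C_\varepsilon(t,s)$. Only its distribution matters below, so, as in [12], we take the rotated data in the following form.

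**Assumption 1.** *For $1\le n\le N$,*

$$Y_n=d_n^{1/2}\alpha_n+\varepsilon_n,\qquad d_n\ge0 .$$

*The sequences $\{\alpha_n\}$ and $\{\varepsilon_n\}$ are independent. Each consists of iid centered Gaussian elements of $L^2(\mathcal T)$ with finite second moment. Their covariance functions $C_\alpha$ and $C_\varepsilon$ do not depend on $N$.*

The estimates are

$$\hat C_\alpha=\sum w_n\,Y_n\otimes Y_n\qquad\text{and}\qquad \hat C_\varepsilon=\sum u_n\,Y_n\otimes Y_n .$$

Unmarked sums run over $1\le n\le N$. The numbers $d_n,w_n,u_n$ are deterministic and may depend on $N$.

The cross covariance of centered random elements $V,V'$ of $\mathbb S$ is the kernel $\Gamma$ for which

$$\mathrm E\langle V,g\rangle\langle V',h\rangle=\Gamma(g,h):=\int_{\mathcal T^4}\Gamma(t_1,t_2,t_3,t_4)\,g(t_1,t_2)\,h(t_3,t_4)\,dt .$$

When $V=V'$ we call it the covariance. Three such kernels occur. Writing

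$$(C\diamond D)(t_1,t_2,t_3,t_4)=C(t_1,t_3)D(t_2,t_4)+C(t_1,t_4)D(t_2,t_3),$$

they are

$$Q_0=C_\varepsilon\diamond C_\varepsilon,\qquad Q_1=C_\alpha\diamond C_\varepsilon+C_\varepsilon\diamond C_\alpha,\qquad Q_2=C_\alpha\diamond C_\alpha .$$

## 3 Asymptotic Theory

The hypotheses below are those of [12, Theorem 1], except that the limits in (1) are not required to be positive.

**Theorem 1.** *Suppose that Assumption 1 holds.*

a) ***Unbiased:*** *If $\sum w_nd_n=1$ and $\sum w_n=0$, then $\mathrm E\hat C_\alpha=C_\alpha$. If $\sum u_nd_n=0$ and $\sum u_n=1$, then $\mathrm E\hat C_\varepsilon=C_\varepsilon$.*

b) ***Consistency:*** *Suppose also that $\sum w_n^2d_n^j\to0$ and $\sum u_n^2d_n^j\to0$ for $j=0,1,2$. Then $\mathrm E\|\hat C_\alpha-C_\alpha\|^2\to0$ and $\mathrm E\|\hat C_\varepsilon-C_\varepsilon\|^2\to0$.*

c) ***Joint Normality:*** *Suppose also that, for $j=1,2$ and some real numbers $\gamma_j,\tau_j,\zeta_j$,*

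$$\frac{\sum w_n^2d_n^j}{\sum w_n^2}\to\gamma_j,\qquad \frac{\sum u_n^2d_n^j}{\sum u_n^2}\to\tau_j,\qquad \frac{\sum w_nu_nd_n^j}{\sqrt{\sum w_n^2}\sqrt{\sum u_n^2}}\to\zeta_j, \tag{1}$$

*and that*

$$\frac{\sum w_n^4(1+d_n)^4}{(\sum w_n^2)^2}\to0,\qquad \frac{\sum u_n^4(1+d_n)^4}{(\sum u_n^2)^2}\to0 . \tag{2}$$

*Put*

$$S_N=\left(\frac{\hat C_\alpha-C_\alpha}{\sqrt{\sum w_n^2}},\ \frac{\hat C_\varepsilon-C_\varepsilon}{\sqrt{\sum u_n^2}}\right)^T,\qquad \rho_N=\frac{\sum w_nu_n}{\sqrt{\sum w_n^2}\sqrt{\sum u_n^2}}\in[-1,1].$$

*Then the two components of $S_N$ converge in distribution in $\mathbb S$ to $\mathcal N(0,\Gamma_\alpha)$ and $\mathcal N(0,\Gamma_\varepsilon)$, where*

$$\Gamma_\alpha=\gamma_2Q_2+\gamma_1Q_1+Q_0,\qquad \Gamma_\varepsilon=\tau_2Q_2+\tau_1Q_1+Q_0 .$$

*Along any subsequence on which $\rho_N$ has a limit $\zeta_0$, the pair $S_N$ converges in distribution in $\mathbb S^2$ to a Gaussian pair with these marginals and cross covariance*

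$$\Gamma_{\alpha,\varepsilon}=\zeta_2Q_2+\zeta_1Q_1+\zeta_0Q_0 .$$

*The full sequence $S_N$ converges in distribution if and only if $\rho_N$ converges or $C_\varepsilon=0$.*

The proof is in Appendix B. Part c) differs from the statement in [12] in two ways.

- The printed covariances have $C_\alpha\diamond C_\varepsilon$ in place of $Q_1$, and so omit the two terms of $C_\varepsilon\diamond C_\alpha$.
- The printed cross covariance has $1$ in place of $\zeta_0$, and joint convergence is asserted with no condition on $\rho_N$.

The following example shows that both corrections are necessary.

EXAMPLE 1: Let $C_\alpha=C_\varepsilon=e\otimes e$ with $\|e\|=1$, and let $d_n$ repeat the pattern $(1,1,0,0)$. Put $m=\lfloor N/4\rfloor$. On each of the first $m$ blocks of four indices take

$$w=\tfrac1m(1,0,-1,0),\qquad u=\begin{cases}\frac1m(1,-1,1,0)& m\text{ even},\\[2pt] \frac1m(1,-1,0,1)& m\text{ odd},\end{cases}$$

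and give any remaining indices weight zero. The constraints in a) hold, $\sum w_n^2=2/m$, and $\sum u_n^2=3/m$. The limits in (1) are $\gamma_j=1/2$, $\tau_j=2/3$, and $\zeta_j=1/\sqrt6$, and the ratios in (2) are $O(1/m)$. Thus every hypothesis of [12] holds, including positivity.

The coefficient of $e\otimes e$ in the first component of $S_N$ is

$$(2m)^{-1/2}\sum_{i=1}^m\left(2z_i^2-\tilde z_i^2-1\right),$$

where the $z_i,\tilde z_i$ are independent standard normal variables. Its limit is $\mathcal N(0,5)$. Theorem 1 gives the variance $2(\gamma_2+2\gamma_1+1)=5$, whereas the printed formula gives $2(\gamma_2+\gamma_1+1)=4$. Moreover, $\rho_N$ is $0$ for even $m$ and $1/\sqrt6$ for odd $m$, so the pair $S_N$ has two distinct subsequential limits.

Heritability is estimated from the traces $\int\hat C_\alpha(t,t)\,dt=\sum w_n\|Y_n\|^2$ and $\int\hat C_\varepsilon(t,t)\,dt=\sum u_n\|Y_n\|^2$. The same two corrections apply to their covariance matrix in [12, Corollary 1]. Set $\gamma_0=\tau_0=1$ and

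$$M_j=\begin{pmatrix}\gamma_j&\zeta_j\\ \zeta_j&\tau_j\end{pmatrix},\qquad j=0,1,2. \tag{3}$$

**Corollary 1.** *Under the hypotheses of Theorem 1 c), along any subsequence on which $\rho_N\to\zeta_0$,*

$$\left(\frac{\sum w_n\|Y_n\|^2-\mathrm E\|\alpha_1\|^2}{\sqrt{\sum w_n^2}},\ \frac{\sum u_n\|Y_n\|^2-\mathrm E\|\varepsilon_1\|^2}{\sqrt{\sum u_n^2}}\right)^T\xrightarrow{\mathcal D}\mathcal N(0,\Sigma),$$

*where $\Sigma=2\|C_\alpha\|^2M_2+4\langle C_\alpha,C_\varepsilon\rangle M_1+2\|C_\varepsilon\|^2M_0$.*

## 4 Conclusions

Writing the estimation errors as weighted sums of one iid sequence reduces Theorem 1 to the scalar central limit theorem and a variance identity. It also gives the correct limiting covariances and determines exactly when a joint limit exists.

Once the data have the diagonal form of Assumption 1, normality serves only to give fourth moments and to evaluate $Q_0$ and $Q_2$. The proof therefore applies to non-Gaussian $\alpha_n,\varepsilon_n$ with finite fourth moments. In that case $Q_0$ and $Q_2$ are the covariances of $\varepsilon_1\otimes\varepsilon_1$ and $\alpha_1\otimes\alpha_1$, and the condition $C_\varepsilon=0$ becomes $Q_0=0$. The rotation to diagonal form does use normality. Like the original theorem, ours does not cover weights computed from the responses.

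## Appendix A: Derivation of the Optimal Weights

The proof in [12] has an additional part d), not included in the statement of the theorem, which finds the best weights when $C_\alpha=C_\varepsilon$. This also follows from identity (5) below. In that case $Q_1=2Q_0=2Q_2$, so the mean squared error for unbiased weights $v_n$ is a constant multiple of $\sum(1+d_n)^2v_n^2$.

Let $\mu_j=\sum d_n^j(1+d_n)^{-2}$, and suppose that the $d_n$ are not all equal. Then $\Delta=\mu_0\mu_2-\mu_1^2>0$ by the Cauchy–Schwarz inequality. The weights

$$w_n=\frac{\mu_0d_n-\mu_1}{\Delta(1+d_n)^2},\qquad u_n=\frac{\mu_2-\mu_1d_n}{\Delta(1+d_n)^2}$$

satisfy the constraints in a), by the definition of the $\mu_j$. Any other solution of the constraints on $w$ has the form $w+z$ with $\sum z_n=\sum z_nd_n=0$. Since $(1+d_n)^2w_n$ is affine in $d_n$, the cross term vanishes in

$$\sum(1+d_n)^2(w_n+z_n)^2=\sum(1+d_n)^2w_n^2+\sum(1+d_n)^2z_n^2 .$$

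Hence $w$ is optimal, and the same argument applies to $u$.

## Appendix B: Proof of Theorem 1

We use four textbook facts.

- **Isserlis [7].** For centered jointly normal variables, $\mathrm{Cov}(x_1x_2,x_3x_4)=\mathrm E[x_1x_3]\,\mathrm E[x_2x_4]+\mathrm E[x_1x_4]\,\mathrm E[x_2x_3]$.
- **Lindeberg [1, Theorem 27.2].** For each $N$, let $\xi_1,\dots,\xi_N$ be independent centered real variables. If $\sum\mathrm E\xi_n^2\to\sigma^2<\infty$ and $\sum\mathrm E[\xi_n^21\{|\xi_n|>\eta\}]\to0$ for all $\eta>0$, then $\sum\xi_n\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$. For $\sigma=0$ this is Chebyshev's inequality.
- **Cramér–Wold [1, Theorem 29.4].** In finite dimensions, $V_N\xrightarrow{\mathcal D}V$ if $\langle V_N,h\rangle\xrightarrow{\mathcal D}\langle V,h\rangle$ for all $h$.
- **Portmanteau [9, Theorem 13.16].** In a metric space, $V_N\xrightarrow{\mathcal D}V$ if $\mathrm Ef(V_N)\to\mathrm Ef(V)$ for all bounded Lipschitz $f$.

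Define the iid triples $X_n=(X_{n0},X_{n1},X_{n2})\in\mathbb S^3$ by

$$X_{n0}=\varepsilon_n\otimes\varepsilon_n-C_\varepsilon,\qquad X_{n1}=\alpha_n\otimes\varepsilon_n+\varepsilon_n\otimes\alpha_n,\qquad X_{n2}=\alpha_n\otimes\alpha_n-C_\alpha .$$

Then

$$R_n:=Y_n\otimes Y_n-d_nC_\alpha-C_\varepsilon=X_{n0}+d_n^{1/2}X_{n1}+d_nX_{n2}. \tag{4}$$

**Lemma 1.** *The $X_{nj}$ are centered, square integrable, and pairwise uncorrelated, and $X_{nj}$ has covariance $Q_j$. For all real $v_n$ and every bounded linear operator $P$ on $\mathbb S$,*

$$\mathrm E\Big\|P\sum v_nR_n\Big\|^2=\sum_{j=0}^2\Big(\sum v_n^2d_n^j\Big)\,\mathrm E\|PX_{1j}\|^2 . \tag{5}$$

*Proof.* Let $x_i$ be the coordinates of $\alpha_1$ in an orthonormal basis. By the Cauchy–Schwarz inequality,

$$\mathrm E\|\alpha_1\|^4=\sum_{i,k}\mathrm E[x_i^2x_k^2]\le3\sum_{i,k}\mathrm Ex_i^2\,\mathrm Ex_k^2<\infty,$$

and likewise for $\varepsilon_1$. This gives square integrability. The elements $X_{n0}$ and $X_{n2}$ are centered and independent, while $X_{n1}$ has conditional mean zero given either $\alpha_n$ or $\varepsilon_n$. Hence the $X_{nj}$ are centered and pairwise uncorrelated, and (5) follows from (4) by expanding the square.

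To identify the covariances, it suffices to test against $f_1\otimes f_2$ and $f_3\otimes f_4$, since such products span a dense subspace of $\mathbb S$. Put $A_i=\langle\alpha_1,f_i\rangle$ and $B_i=\langle\varepsilon_1,f_i\rangle$. Isserlis' formula for $\mathrm{Cov}(A_1A_2,A_3A_4)$ and $\mathrm{Cov}(B_1B_2,B_3B_4)$ gives $Q_2$ and $Q_0$. By independence, the four terms of $\mathrm E[(A_1B_2+B_1A_2)(A_3B_4+B_3A_4)]$ are the four terms of $Q_1$. □

**Proof of Theorem 1:**

a) By (4) and the constraints, $\hat C_\alpha-C_\alpha=\sum w_nR_n$ and $\hat C_\varepsilon-C_\varepsilon=\sum u_nR_n$. Both sums are centered.

b) Apply (5) with $P=I$, taking $v_n=w_n$ and then $v_n=u_n$.

c) Put

$$a_n=(a_{n1},a_{n2})^T=\left(\frac{w_n}{\sqrt{\sum w_n^2}},\frac{u_n}{\sqrt{\sum u_n^2}}\right)^T,\qquad b_n=(1+d_n)|a_n|,$$

so that $S_N=\sum a_nR_n$. Conditions (1) and (2) give, respectively,

$$\kappa:=\sup_N\sum b_n^2<\infty\qquad\text{and}\qquad\delta_N:=\max_{n\le N}b_n\to0 .$$

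Work first along a subsequence on which $\rho_N\to\zeta_0$. The matrices $M_{jN}=\sum d_n^ja_na_n^T$ converge to the matrices $M_j$ of (3), which are therefore nonnegative definite.

Let $W_j,W_j'$, $j=0,1,2$, be six independent centered Gaussian elements of $\mathbb S$, with $W_j$ and $W_j'$ having covariance $Q_j$. Such an element is given by $\sum_i\lambda_i^{1/2}z_i\phi_i$, where the $z_i$ are iid standard normal and $(\lambda_i,\phi_i)$ are the eigenpairs of $Q_j$. The series converges in mean square because $\sum_i\lambda_i=\mathrm E\|X_{1j}\|^2<\infty$. The pair

$$Z=\sum_{j=0}^2M_j^{1/2}(W_j,W_j')^T$$

is centered Gaussian with the covariances stated in the theorem. We show that $S_N\xrightarrow{\mathcal D}Z$.

*One dimension.* Fix $h=(h_1,h_2)\in\mathbb S^2$ with $\|h\|=1$. Then $\langle S_N,h\rangle$ is the sum of the independent centered variables $\xi_n=\langle R_n,a_{n1}h_1+a_{n2}h_2\rangle$. By (4) and Lemma 1,

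$$\sum\mathrm E\xi_n^2=\sum_{j=0}^2\sum_{p,q=1}^2M_{jN}(p,q)\,Q_j(h_p,h_q)\ \to\ \mathrm E\langle Z,h\rangle^2 .$$

By (4) and the Cauchy–Schwarz inequality, $|\xi_n|\le|a_n|\,\|R_n\|\le b_n\|X_n\|$. The $X_n$ share one law, so for each $\eta>0$ dominated convergence gives

$$\sum\mathrm E\big[\xi_n^21\{|\xi_n|>\eta\}\big]\le\kappa\,\mathrm E\big[\|X_1\|^21\{\delta_N\|X_1\|>\eta\}\big]\to0 .$$

By Lindeberg's theorem, $\langle S_N,h\rangle\xrightarrow{\mathcal D}\langle Z,h\rangle$.

*Infinitely many dimensions.* Let $P_k$ project onto the span of the first $k$ vectors of an orthonormal basis of $\mathbb S$, and let it act on pairs componentwise. By the Cramér–Wold theorem, $P_kS_N\xrightarrow{\mathcal D}P_kZ$ for each $k$. Apply (5) with $P=I-P_k$ to both components of $S_N$. Since $\sum|a_n|^2d_n^j\le\kappa$, we obtain, for every $N$,

$$\mathrm E\|S_N-P_kS_N\|^2\le r_k^2:=\kappa\sum_{j=0}^2\mathrm E\|X_{1j}-P_kX_{1j}\|^2 .$$

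Hence, for bounded $f$ with Lipschitz constant $1$,

$$\limsup_N|\mathrm Ef(S_N)-\mathrm Ef(Z)|\le r_k+\mathrm E\|Z-P_kZ\| .$$

The right side tends to zero as $k\to\infty$, again by dominated convergence. Thus $S_N\xrightarrow{\mathcal D}Z$ along the subsequence.

*The full sequence.* Since $|\rho_N|\le1$, every subsequence has a further subsequence of the kind just treated. The marginal laws of $Z$ do not involve $\zeta_0$, so each component of $S_N$ converges along the full sequence. The pair converges exactly when $\zeta_0Q_0$ is the same for all limit points $\zeta_0$ of $\rho_N$, that is, when $\rho_N$ converges or $Q_0=0$. Finally, $Q_0=0$ if and only if $C_\varepsilon=0$, because $Q_0(g\otimes g,g\otimes g)=2(\mathrm E\langle\varepsilon_1,g\rangle^2)^2$ for all $g\in L^2(\mathcal T)$. □

**Proof of Corollary 1:** Replace $X_n$ by the real triple

$$\big(\|\varepsilon_n\|^2-\mathrm E\|\varepsilon_1\|^2,\quad 2\langle\alpha_n,\varepsilon_n\rangle,\quad \|\alpha_n\|^2-\mathrm E\|\alpha_1\|^2\big).$$

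The right side of (4) becomes $\|Y_n\|^2-\mathrm E\|Y_n\|^2$. The entries are centered and uncorrelated for the same reasons as in Lemma 1. Expanding in an orthonormal basis, Isserlis' formula and independence give the variances $2\|C_\varepsilon\|^2$, $4\langle C_\alpha,C_\varepsilon\rangle$, and $2\|C_\alpha\|^2$. The one dimensional step above now applies with $\mathbb R$ in place of $\mathbb S$, and the Cramér–Wold theorem gives the result. □
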